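# Optimal Size of Min-Max Piecewise-Affine Approximations of Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the objective of a Nonlinear Program (NLP) by a minimum of maxima of affine functions reduces it to a family of linear programs. In $n$ variables, triangulations and tangent planes use order $\Delta^{-n/2}$ affine terms to reach error $\Delta$, and order $\chi^{-n}$ terms to locate the minimizer within a radius $\chi$. This paper shows that both counts are far from optimal in high dimension. For $C^s$ objectives, $s\ge3$, with at least $d$ positive Hessian eigenvalues, the optimal exponent of $1/\Delta$ is $(n-d)/2+d/s$, up to an additive constant that does not depend on the dimension. The optimal exponent of $1/\chi$ is $n-d+d/(s-1)+o(d)$. The gain requires a non-convex approximation even when the objective is convex. In case studies on strongly convex quadratics and predictive control costs, the optimal exponents are shown to be of order $\sqrt n$.

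**Index Terms:** Piecewise-Affine Functions, Max-Min-Plus-Scaling Forms, Approximation Rates, Nonlinear Programming, Sensitivity Analysis

## I. Introduction

Optimization-based controllers such as Nonlinear Model Predictive Control (NMPC) solve an NLP at every sampling instant. One way to make this tractable is to approximate the objective offline by a PieceWise-Affine (PWA) function in Max-Min-Plus-Scaling (MMPS) form, namely a minimum of maxima of affine terms [2]. Minimizing such a form over a polytope takes one linear program per maximum and one row per term. The total number of terms, which we call the *size*, therefore measures the cost of the approach.

Gharavi, Liu, De Schutter and Baldi [1] used the convexity modulus of Phu [3] to study the distance between the original and the approximate minimizers, which they call the confidence radius. They also sought criteria for achieving a prescribed radius. Their bound is at least the largest diameter of an affine region, so certifying a radius $\chi$ throughout the domain takes order $\chi^{-n}$ terms.

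Similar counts appear elsewhere. Maxima of affine functions need order $\Delta^{-n/2}$ terms for error $\Delta$ [4], and order $\chi^{-n}$ terms for gradient error $\chi$ [5]. Lower bounds on the number of affine regions are computed in [6]. Smaller exponents are known when few directions have to be discretized, as for indefinite quadratic programs [7], difference-of-convex decompositions [8] and single-index functions [9]. They are also known for richer models, with auxiliary variables [10] or many layers [11]. To our knowledge, it has remained open whether a plain min-max form can exploit smoothness when the objective is curved in every direction.

This paper answers that question. Suppose that the Hessian has at least $d$ positive eigenvalues, and put $k=n-d$. We obtain the following exponents for the least possible size. The first row is a worst case over the class.

| Objective | Exponent of $1/\Delta$ | Exponent of $1/\chi$ |
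|---|---|---|
| $C^s$, $s\ge3$ | $k/2+d/s+O_s(1)$ | $k+d/(s-1)+o(d)$ |
| $C^\infty$ | at most $k/2+o(d)$ | at most $k+o(d)$ |
| Quadratic of signature $(d,k)$ | $k/2+\Theta(\sqrt d)$ | $k+\Theta(\sqrt d)$ |
| Strongly convex NMPC cost, horizon $H$ | $\Theta(\sqrt H)$ | $\Theta(\sqrt H)$ |

In our construction, the minimum guesses a few intermediate values and the maximum verifies them. This idea comes from depth-three Boolean circuits [12], [13]. The difficulty here is that each verification must be convex, and that the cost of the guesses must not grow with the dimension. The lower bounds build on midpoint arguments [14] and sign-pattern counting [11], [15], [16].

Section II collects preliminaries and Section III formulates the problem. Section IV proves the main results, Section V applies them, and Section VI concludes.

*Notation:* The norm $\|\cdot\|$ is Euclidean, and $\mathcal D\subset\mathbb R^n$ is a polytope with non-empty interior. Points are written $z=(x,y)\in\mathbb R^d\times\mathbb R^k$. The tolerances $\Delta$ and $\chi$ are sufficiently small. In the statements and proofs below, positive constants $c$, $C$ and those in $O(\cdot)$ may depend on all fixed data, including $n$, but not on the tolerances.

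## II. Preliminaries

### A. Representation of PWA Functions

**Definition 1 (Form and size).** A *form* is an expression
$$f=\min_{1\le p\le P}f_p,\qquad f_p(z)=\max_{1\le q\le Q_p}\big(a_{p,q}^Tz+b_{p,q}\big).$$
The $f_p$ are its *pieces*, the $a_{p,q}$ are its *slopes*, and its *size* is $|f|=\sum_pQ_p$.

We use the following consequence of Taylor's formula.

**(T)** Let $v$ be convex on a convex set $R$, and let $v(z)$ differ from $\tilde v(Az)$ by an affine function, where $A$ is linear and $\|\nabla^2\tilde v\|\le\mu$. Let $R'\subseteq R$. If $Q$ balls of radius $\sqrt{\Delta/(2\mu)}$ cover $A(R')$, then a maximum of $Q$ tangent planes is at most $v$ on $R$ and at least $v-\Delta$ on $R'$.

**Theorem 1 (Sign patterns, [15, Thm. 6.2.1]).** A list of $m$ real polynomials of degree at most $t\ge1$ in $v\ge2$ variables takes at most $(50tm)^v$ sign vectors in $\{-,0,+\}^m$.

### B. Sensitivity of the Approximated Problem

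The radius in [1] concerns one minimization problem at a time. A form with $n+1$ terms can have any prescribed minimizer, so size matters only when one approximation serves many problems. We therefore use a uniform notion.

**Definition 2 (Confidence radius).** A form $f$ has *confidence radius* $\chi$ for $F$ if the following holds for every polytope $\mathcal X\subseteq\mathcal D$, of any dimension, and every linear function $\ell$. Whenever $z^*\in\mathcal X$ satisfies
$$(F+\ell)(z)\ge(F+\ell)(z^*)+\|z-z^*\|^2\qquad(z\in\mathcal X),\tag{1}$$
all minimizers of $f+\ell$ on $\mathcal X$ lie within $\chi$ of $z^*$.

Another fixed growth constant in (1) would change only the constants below. From now on, $e=f-F$.

**Proposition 1.** Let $F$ be $C^2$ with $\|\nabla^2F\|\le\Gamma$ on $\mathcal D$.

1. If $|e|\le\Delta$ on $\mathcal D$, then $f$ has radius $\sqrt{2\Delta}$. If $|e(v)-e(w)|\le\chi(\chi+\|v-w\|)/2$ on $\mathcal D$, then $f$ has radius $\chi$.
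2. If $f$ has radius $\chi$, then for all $v,w\in\mathcal D$ there is $v'\in[v,w]$ with
$$\|v'-v\|\le\chi,\qquad e(v')\le e(w)+C\|v-w\|^2.\tag{2}$$

*Proof.* Under (1), a minimizer $\hat z$ of $f+\ell$ satisfies $\|\hat z-z^*\|^2\le e(z^*)-e(\hat z)$. This gives part 1.

For part 2, take $\mathcal X=[v,w]$ and $r=\|v-w\|$. Choose $\ell$ so that $F+\ell$ has slope $(1+\Gamma)r$ at $v$ in the direction of $w$. Then (1) holds with $z^*=v$, and $F+\ell$ varies by at most $Cr^2$ on $\mathcal X$. Any minimizer $v'$ of $f+\ell$ satisfies (2). ∎

## III. Size of PWA Approximations of NLPs

Let $N(F,\Delta)$ be the least size of a form within $\Delta$ of $F$ on $\mathcal D$. Let $N^*(F,\chi)$ be the least size of a form with confidence radius $\chi$. The latter form need not be close to $F$ in value.

Fix $\Gamma\ge3$, $0<\beta\le1$, and integers $s\ge3$ and $1\le d\le n$. The class $\mathcal F_{s,d}$ consists of all $F\in C^s(\mathbb R^n)$ such that:

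- the derivatives of orders $2,\dots,s$ have norm at most $\Gamma$;
- at each point of $\mathcal D$, the Hessian has at least $d$ eigenvalues that are at least $\beta$.

The corresponding eigenspaces may rotate from point to point.

**Example 1.** Let $F=\|z\|^2$ in $\mathbb R^6$. Any convex set on which an affine function is within $\Delta$ of $F$ has diameter $O(\sqrt\Delta)$. Hence a single maximum needs order $\Delta^{-3}$ terms. Now write $z=(v,w)\in\mathbb R^3\times\mathbb R^3$. Then
$$F(z)=\min_t\max\big(2\|v\|^2-t,\ 2\|w\|^2+t\big).$$
Restrict $t$ to a grid of step $\Delta$ and apply (T) to the two three-variable functions. The resulting form has size $O(\Delta^{-1}\cdot\Delta^{-3/2})=O(\Delta^{-5/2})$.

## IV. Theoretical Analysis

Our goal is Theorem 3. Lemmas 1–3 give the construction, and Lemmas 4–7 give the lower bounds.

### A. Construction of Small Forms

**Lemma 1.** Let $G$ be continuous and let boxes $R_i$, of arbitrary orientation, cover $\mathcal D$. If each form $g_i$ is within $\Delta$ of $G$ on $R_i\cap\mathcal D$, then a form of size at most $(2n+1)\sum_i|g_i|$ is within $2\Delta$ of $G$ on $\mathcal D$.

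*Proof.* Let $\pi_i$ be the maximum of $0$ and the $2n$ affine constraint functions of $R_i$. The compact set $\{z\in\mathcal D:g_i\le G-2\Delta\}$ misses $R_i$. Thus $g_i+\lambda\pi_i\ge G-2\Delta$ on $\mathcal D$ for large $\lambda$. Take $\min_i(g_i+\lambda\pi_i)$. ∎

**Lemma 2.** Let $u_1,\dots,u_m$ be maxima of affine functions with $Q$ terms in total. For a bounded set $R$, let $\mathcal T$ be the set of vectors $(\Delta\lceil u_i(z)/\Delta\rceil)_{i\le m}$ with $z\in R$. Then a form of size $|\mathcal T|Q$ is within $m\Delta$ of $\sum_iu_i$ on $R$.

*Proof.* Take
$$f=\min_{t\in\mathcal T}\Big(\sum_it_i+m\max_i(u_i-t_i)\Big).$$
A maximum is at least an average, so $f\ge\sum_iu_i$. At $z\in R$, the vector obtained by rounding gives $f(z)\le\sum_it_i\le\sum_iu_i(z)+m\Delta$. ∎

Define
$$L=2s(s-1),\qquad M=\binom L{s-1},\qquad\kappa_s=\tfrac32M+L+s+1.$$
Since $L$ and $s+1$ are at most $M\le(6s)^{s-1}$, we have $\kappa_s\le(6s)^s$.

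**Lemma 3.** Uniformly for $F\in\mathcal F_{s,d}$,
$$N(F,\Delta)\le C\Delta^{-(k/2+d/s+\kappa_s)}.$$

*Proof.* It suffices to achieve error $O(\Delta)$. We decompose $F$ locally into convex functions with few terms and few joint values, and then apply Lemma 2.

*Step 1: Slabs.* Put $h_0=\Delta^{3/(4s)}$. Cover $\mathcal D$ by $O(h_0^{-n})$ cubes of half-side $h_0$ centered in $\mathcal D$. Orient each cube so that its first $d$ axes are Hessian eigenvectors at its center, with eigenvalues at least $\beta$. Cover each cube by $O((h_0/\sqrt\Delta)^k)$ slabs which, after translation, have the form
$$R=\{\|x\|_\infty\le h_0,\ \|y\|_\infty\le\sqrt\Delta\},\qquad\nabla^2_{xx}F(0)\succeq\tfrac\beta2I.$$
There are $O(\Delta^{-k/2-3d/(4s)})$ slabs. By Lemma 1, it remains to treat one slab with size $O(\Delta^{-d/(4s)-\kappa_s})$.

*Step 2: Blocks and scales.* Divide the $x$-coordinates into $L$ groups, possibly empty, of size at most $\lceil d/L\rceil$. Each choice of $s-1$ groups defines a *block* $B$, their union. This gives $M$ blocks, counted with repetition, of size at most
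$$a=d/(2s)+s.$$
Every monomial of degree less than $s$ depends only on $(x_B,y)$ for some $B$. Put $\rho_B(\xi)=\|\xi\|^2-\frac12\|\xi_B\|^2$. All coordinates lie in equally many blocks, so $\sum_B\rho_B(\xi)=M_0\|\xi\|^2$ for a constant $M_0>0$.

Fix $\nu\ge1$ with $d\,2^{-\nu-1}\le1$, and set
$$\tau_j=2^{-j-2}\ \ (0\le j<\nu),\qquad\tau_\nu=0,\qquad h_j=\Delta^{(1-\tau_j)/s}.$$
Then $h_j/h_{j-1}\to0$ as $\Delta\to0$, and $h_\nu=\Delta^{1/s}\ge\sqrt\Delta$.

Fix shifts $\sigma=(\sigma_1,\dots,\sigma_\nu)$ with $\sigma_j\in\{0,\frac12\}^d$. Let $\Lambda_0=\{0\}$ and $\Lambda_j=h_j(\mathbb Z^d+\sigma_j)$. Give each $c\in\Lambda_j$ a *parent* $c^-$, a nearest point of $\Lambda_{j-1}$. Let $T_c$ be the Taylor polynomial of $F$ of degree $s-1$ at $(c,0)$.

*Step 3: One convex function per block and scale.* Fix $j\ge1$ and consider the $c\in\Lambda_j$ for which
$$R_c=R\cap\{\|x-c\|_\infty\le h_j\}$$
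is non-empty. The derivatives of $T_c-T_{c^-}$ of order $i<s$ at $(c,0)$ are $O(h_{j-1}^{s-i})$. As a polynomial in $(x-c)/h_j$ and $y/h_j$, this difference therefore has coefficients $O(h_{j-1}^s)$.

Assign each of its monomials to a block. Multiply the part assigned to $B$ by $\prod_{i\in B}\zeta((x_i-c_i)/h_j)$, where $\zeta$ is a fixed smooth function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. This gives functions $V_{c,B}(x_B,y)$ with $\sum_BV_{c,B}=T_c-T_{c^-}$ on $R_c$. If $C_1$ is a large constant, then on $R$
$$|V_{c,B}|\le\mu_jh_j^2/8,\qquad\|\nabla^2V_{c,B}\|\le\mu_j,\qquad\mu_j:=C_1h_{j-1}^s/h_j^2.\tag{3}$$
Since $s\ge3$, we have $\mu_j\le C_1\Delta^{3/4-2/s}\to0$. Define
$$v_{c,B}(z)=\mu_j\|z\|^2-\mu_j\rho_B(x-c)+V_{c,B}(x_B,y).$$
The squares of the $x$-coordinates outside $B$ cancel. Thus $v_{c,B}$ is an affine function plus a function of $(x_B,y)$. By (3), its Hessian lies between $0$ and $3\mu_jI$ on $R$. On $R_c$,
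$$\sum_Bv_{c,B}=M\mu_j\|z\|^2-M_0\mu_j\|x-c\|^2+T_c-T_{c^-}.\tag{4}$$

We have $\mu_jh_j^2/\Delta=C_1\Delta^{-\tau_{j-1}}$, and $y$ ranges over a set of diameter $O(\sqrt\Delta)$. Hence (T) approximates $v_{c,B}$ on $R_c$ with $O(\Delta^{-a\tau_{j-1}/2})$ tangent planes. Let $u_{j,B}$ be the maximum of all these planes, over all $c$.

There are $O((h_0/h_j)^d)$ points $c$. The exponent of $1/\Delta$ in the number of terms of $u_{j,B}$ is therefore
$$\frac d{4s}-\frac{d\tau_j}s+\frac{a\tau_{j-1}}2\le\frac d{4s}+s.\tag{5}$$
For $j<\nu$ this inequality uses $\tau_{j-1}=2\tau_j$. For $j=\nu$ it uses $d\tau_{\nu-1}\le1$.

We claim that
$$u_{j,B}\ge v_{c,B}-\Delta\quad\text{on }R_c,\tag{6}$$
$$u_{j,B}\le v_{c,B}\quad\text{on }R\cap\{\|x-c\|_\infty\le h_j/4\},\tag{7}$$
$$\big|u_{j,B}-\mu_j\|z\|^2\big|\le C\Delta^{1-\tau_{j-1}}\quad\text{on }R.\tag{8}$$
Inequality (6) holds by construction, as does $u_{j,B}\le\max_{c'}v_{c',B}$. In the region of (7), every other lattice point $c'$ has $\rho_B(x-c')\ge\rho_B(x-c)+h_j^2/4$. Hence $v_{c',B}\le v_{c,B}$ by (3), which proves (7). The upper bound in (8) follows from $\rho_B\ge0$ and (3). The lower bound follows from (6) with $c$ nearest to $x$.

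*Step 4: The remainder.* Choose a smooth $1$-periodic function $\psi$ with $\psi(t)\ge t^2$ for $|t|\le2/3$ and with equality for $|t|\le1/4$. For instance, interpolate between $\operatorname{dist}(t,\mathbb Z)^2$ and the value $1$ on $[1/3,2/3]$.

Let $q$ be the quadratic part of $T_0$. Choose constants $\gamma>0$ small and $K$ large so that
$$q_0=q+K\|y\|^2-\gamma\sum_B(\|x_B\|^2+\|y\|^2)$$
is positive definite. Define
$$W=T_0+K\|y\|^2+\sum_{j=1}^\nu\mu_j\Big(M_0h_j^2\sum_{i=1}^d\psi\big(x_i/h_j-\sigma_{j,i}\big)-M\|z\|^2\Big).$$

Up to an affine function, $W$ is a sum of $L+M$ bounded convex functions on $R$, obtained as follows.

- Completing squares writes $q_0$ as $d$ squares of linear forms plus a convex quadratic in $y$. Distribute these into $L$ groups.
- The monomials of $T_0$ of degree at least three, and the univariate terms of the sum over $j$, have Hessians that tend to zero uniformly on $R$. Assign each to a suitable block $B$ and add it to $\gamma(\|x_B\|^2+\|y\|^2)$. This gives $M$ convex functions.

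Each of the $L+M$ functions depends on $y$ and on at most $a$ linear forms with bounded coefficients, and has bounded second derivatives in these variables. By (T), it is within $\Delta$ of a maximum $w_i$ of $O(\Delta^{-a/2})$ planes. This exponent also obeys the bound in (5).

*Step 5: Accuracy.* Let $G_\sigma=W+\sum_{j,B}u_{j,B}$ and fix $z\in R$. Take $c_\nu\in\Lambda_\nu$ nearest to $x$, and put $c_{j-1}=c_j^-$. For $j\ge1$,
$$\|x-c_j\|_\infty\le(h_j+\dots+h_\nu)/2\le2h_j/3.$$
Apply (6) and (4) at each $c_j$. The terms $M\mu_j\|z\|^2$ cancel, the $\psi$-terms dominate $M_0\mu_j\|x-c_j\|^2$, and the Taylor polynomials telescope. For every $\sigma$ we obtain
$$G_\sigma(z)\ge T_{c_\nu}(z)-C\Delta\ge F(z)-C'\Delta.$$

Conversely, for some $\sigma$ each $\Lambda_j$, $j\ge1$, contains a point $c_j$ with $\|x-c_j\|_\infty\le h_j/4$. These points form a chain of parents, because $(h_j+h_{j-1})/4<h_{j-1}/2$. Now (7) and (4) give
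$$G_\sigma(z)\le T_{c_\nu}(z)+K\|y\|^2\le F(z)+C\Delta.$$
Thus $\min_\sigma G_\sigma$ is within $O(\Delta)$ of $F$ on $R$. The number of shifts is independent of $\Delta$.

*Step 6: Size.* For each $\sigma$, apply Lemma 2 to the $w_i$ and the $u_{j,B}$, and add back the affine part of $W$. By (5), $Q=O(\Delta^{-d/(4s)-s})$.

To bound $|\mathcal T|$, first specify all $w_i(z)$ and also $\|z\|^2$ to precision $\Delta$. There are $O(\Delta^{-L-M-1})$ choices. By (8), each $u_{j,B}(z)$ then has only $O(\Delta^{-\tau_{j-1}})$ possible rounded values. Since $\sum_j\tau_{j-1}\le1/2$ regardless of $\nu$,
$$|\mathcal T|=O(\Delta^{-L-3M/2-1}).$$
Hence $|\mathcal T|Q=O(\Delta^{-d/(4s)-\kappa_s})$, as required in Step 1. ∎

### B. Obstructions to Smaller Forms

In Lemmas 4 and 5, we assume that $e$ satisfies (2) and that, on a fixed cube $\mathcal K\subseteq\mathcal D$,
$$\|\nabla^2F-\operatorname{diag}(2I_d,-2I_k)\|\le1/4.\tag{9}$$
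Divide $\mathcal K$ into congruent closed cubic *cells* of side between $2\chi$ and $3\chi$. A cell is *inner* if it lies in the concentric cube of half the side of $\mathcal K$. Let $w_U$ minimize $e$ on the cell $U$.

Call $z\in\mathcal K$ *low* if
$$e(z')\ge e(z)-C_0\chi(\chi+\|z'-z\|)\qquad(z'\in\mathcal K).$$
If the constant $C_0$ is large enough, two facts hold.

- Every $w_U$ is low. Indeed, (2) with $w=w_U$ and $v$ the center of an adjacent cell $U'$ gives $e(w_{U'})\le e(w_U)+C\chi^2$. These inequalities can be chained in both directions.
- If $U$ is inner, every ray from $w_U$ contains a low point at a distance between $\chi$ and $3\chi$. This follows from (2) with $v$ at distance $2\chi$.

Let $S_p$ be the closed set of low points at which $f_p=f$. Since $f_p\ge f$,
$$f_p(z')-f_p(z)\ge F(z')-F(z)-C_0\chi(\chi+\|z'-z\|)\qquad(z\in S_p,\ z'\in\mathcal K).\tag{10}$$
We say that $f_p$ *serves* $U$ if $S_p$ has a point within $3\chi$ of $w_U$.

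**Lemma 4.** A piece serves at most $C(r/\chi)^d$ of the cells that meet a given ball of radius $r\ge\chi$.

*Proof.* Let $z,z'\in S_p$ have distance $t$ and midpoint $\bar z$. Apply (10) from each endpoint to $\bar z$ and use the convexity of $f_p$. Together with (9), this gives
$$-C_0\chi(\chi+t)\le\frac{F(z)+F(z')}2-F(\bar z)\le\frac{16\|x-x'\|^2-7t^2}{32}.$$
Hence $t\le2\|x-x'\|+C\chi$. The part of $S_p$ above any $x$-cube of side $\chi$ thus has diameter $O(\chi)$, and the claim follows. ∎

The next lemma says that a piece either reproduces the gradient with few slopes or agrees with $f$ only on a thin set of low points.

**Lemma 5.** Let $U$ be inner, let $z\in S_p$ be within $3\chi$ of $w_U$, and let $1\le j\le n$. At least one of the following holds.

(a) The vector $\nabla F(z)$ is within $C\sqrt\chi$ of the affine hull of at most $j$ slopes of $f_p$.

(b) The points of $S_p$ within $6\chi$ of $z$ all lie within $C\chi^{3/2}$ of one affine subspace of codimension $j$.

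*Proof.* Let $\hat z$ minimize
$$z'\mapsto f_p(z')-\nabla F(z)^Tz'+3\|z'-z\|^2$$
on $\mathcal K$. By (9) and (10), $\|\hat z-z\|\le C\chi$. Thus $\hat z$ is interior, and $\bar a=\nabla F(z)-6(\hat z-z)$ is a subgradient of $f_p$ at $\hat z$. By Carathéodory's theorem, $\bar a=\sum_{i=0}^n\lambda_ia_i$ is a convex combination of slopes active at $\hat z$. We may assume $\lambda_0\ge1/(n+1)$.

Let $z'\in S_p$ be within $6\chi$ of $z$, and put $\xi=z'-\hat z$. Applying (10) from $z'$ to $\hat z$ yields
$$a_i^T\xi\le f_p(z')-f_p(\hat z)\le\bar a^T\xi+C\chi^2.$$
The numbers $\lambda_i(a_i-\bar a)^T\xi$ sum to zero, so each is $O(\chi^2)$ in absolute value. The lower bound on $\lambda_0$ then gives
$$|b_i^T\xi|\le C\chi^2,\qquad b_i:=\lambda_i(a_i-a_0).\tag{11}$$

Select vectors $b_{i_1},b_{i_2},\dots$, each as far as possible from the span of its predecessors, for as long as that distance is at least $\sqrt\chi$. If fewer than $j$ are selected, then $\bar a=a_0+\sum_ib_i$ is within $n\sqrt\chi$ of the affine hull of $a_0$ and the selected slopes. This gives (a).

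Otherwise, let $\theta_1,\dots,\theta_j$ be the Gram–Schmidt orthonormalization of the first $j$ selected vectors. Put $t_l=b_{i_l}^T\theta_l\ge\sqrt\chi$. The selection rule gives $|b_{i_l}^T\theta_m|\le t_m$ for $m<l$. By (11),
$$t_l|\theta_l^T\xi|\le C\chi^2+\sum_{m<l}t_m|\theta_m^T\xi|.$$
Induction gives $|\theta_l^T\xi|=O(\chi^{3/2})$ for all $l\le j$, which is (b). ∎

These two lemmas give a lower bound that holds for each individual objective.

**Theorem 2.** Let $F$ be $C^2$. Suppose its Hessian has $d$ positive and $k=n-d$ negative eigenvalues at some interior point of $\mathcal D$. Then
$$N^*(F,\chi)\ge c\,\chi^{-(k+\sqrt d-2)},\qquad N(F,\Delta)\ge c\,\Delta^{-(k/2+\sqrt d/2-1)}.$$

*Proof.* By Proposition 1, it suffices to prove the first bound. A linear change of coordinates gives (9) on a small cube. It preserves (2) once $\chi$ is multiplied by a constant.

For an inner cell $U$, let $\omega_p(U)$ be the fraction of rays from $w_U$ that meet $S_p$ at a distance between $\chi$ and $3\chi$. Every ray has a low point in that range, so $\sum_p\omega_p(U)\ge1$.

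Fix $p$, write $Q_p=\chi^{-q}$, and put $j=\lfloor d/(2q+2)\rfloor$. We claim that
$$\sum_U\omega_p(U)\le C\chi^{-d+(j-1)/2}.\tag{12}$$
By Lemma 4, only $O(\chi^{-d})$ cells contribute. This settles the case $j=0$. For $j\ge1$, apply Lemma 5 at each contributing cell.

In case (b), the relevant part of $S_p$ is covered by $O(\chi^{-(n-j)/2})$ balls of radius $\chi^{3/2}$. Each ball meets a fraction $O(\chi^{(n-1)/2})$ of the rays. Hence $\omega_p(U)=O(\chi^{(j-1)/2})$.

In case (a), there are at most $Q_p^j$ affine hulls. The relevant bounded part of each is covered by $O(\chi^{-(j-1)/2})$ balls of radius $\sqrt\chi$. By (9), the map $\nabla F$ does not decrease distances. Lemma 4 therefore shows that each ball accounts for $O(\chi^{-d/2})$ cells. Since $qj\le d/2-j$, the number of cells in case (a) is at most
$$C\chi^{-qj-(j-1)/2-d/2}\le C\chi^{-d+(j+1)/2}.$$
This proves (12). Finally,
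$$q+\frac{j-1}2\ge(q+1)+\frac d{4(q+1)}-2\ge\sqrt d-2.$$
So the right side of (12) is at most $CQ_p\chi^{-d+\sqrt d-2}$. Summing over $p$ gives $c\chi^{-n}\le C|f|\chi^{-d+\sqrt d-2}$. ∎

To capture the effect of finite smoothness, we count forms.

**Lemma 6.** Fix $m$ polyhedra in $\mathbb R^{n+1}$, each defined by $2n+1$ inequalities. As $g$ ranges over the forms of size at most $N$, the set of those polyhedra that meet the epigraph of $g$ takes at most $(2mN)^{CN}$ values.

*Proof.* There are at most $2^N$ choices of $(Q_1,\dots,Q_P)$. For each choice, form the augmented matrix of all epigraph inequalities and all inequalities of the fixed polyhedra. By Farkas' lemma and Cramer's rule, the signs of its minors determine which subsystems are feasible. There are at most $(2mN)^C$ minors, each of degree at most $n+2$ in at most $(n+1)N$ coefficients. Apply Theorem 1. ∎

**Lemma 7.** With suprema taken over $F\in\mathcal F_{s,d}$,
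$$\sup N(F,\Delta)\ge\frac{c\,\Delta^{-(k/2+d/s)}}{\ln^2(1/\Delta)},\qquad\sup N^*(F,\chi)\ge\frac{c\,\chi^{-(k+d/(s-1))}}{\ln^2(1/\chi)}.$$

*Proof.* For the first bound, put $\chi=\sqrt{2\Delta}$ and $\delta=C_2\Delta^{1/s}$. For the second, put $\delta=C_2\chi^{1/(s-1)}$. In both cases $\chi/\delta\to0$. Let $N$ denote the supremum in question.

*A family of objectives.* Place $m\ge c\delta^{-n}$ disjoint cubes of side $\delta$ in $\mathcal K$. In cube $\alpha$, choose two separated *test cubes* $A_\alpha,A'_\alpha$ of side $\delta/4$. Let $\phi_\alpha$ be a rescaled copy of a fixed smooth bump, supported in cube $\alpha$, equal to $1$ on $A_\alpha$ and to $0$ on $A'_\alpha$. With $F_0=\|x\|^2-\|y\|^2$, define
$$F_\omega=F_0+c_0\delta^s\sum_\alpha\omega_\alpha\phi_\alpha,\qquad\omega\in\{0,1\}^m.$$
For a small constant $c_0$, all $F_\omega$ belong to $\mathcal F_{s,d}$ and satisfy (9).

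Fix $\omega$ and a form $f$ of size at most $N$ with the required accuracy for $F_\omega$. Put $E=2\Delta$ in the first case and $E=C_0(1+\sqrt n)\chi\delta$ in the second. If $z$ is low and $z'$ lies in the same $\delta$-cube, then
$$e(z')\ge e(z)-E.\tag{13}$$
Choose the constant $C_2$ so that $c_0\delta^s\ge10E$.

*Discarding most pieces.* A test cube contains at least $c(\delta/\chi)^n$ cells. By Lemma 4, at least $c(\delta/\chi)^k$ of the sets $S_p$ meet it. Keep each piece independently with probability
$$\pi=\min\{1,\ C_3(\chi/\delta)^k\ln(1/\chi)\},$$
where $C_3$ is large. By a union bound and Markov's inequality, some outcome gives a form $g\ge f$ of size at most $N'=2\pi N$ that equals $f$ at a low point of every test cube.

*Recovering $\omega$ from $g$.* Put $\mu(A)=\min_A(g-F_0)$. Applying (13) at the two low points in cube $\alpha$ gives
$$|\mu(A_\alpha)-\mu(A'_\alpha)-c_0\delta^s\omega_\alpha|\le E.\tag{14}$$
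Values of $e$ at low points differ by $O(\chi)$. After adding a constant to $g$, all $\mu(A)$ therefore lie in $[-1,1]$.

Divide the test cubes into cubes $V$ of diameter at most $\sqrt E$, and let $\ell_V$ be tangent to $F_0$ at the center of $V$. Consider the polyhedra
$$\{(z,t):z\in V,\ t\le\ell_V(z)+iE\},\qquad i\in\mathbb Z,\ |i|\le2/E.$$
They do not depend on $\omega$, and at most $\chi^{-C}$ are needed. For a test cube $A$, the least $i$ for which the epigraph of $g$ meets one of the polyhedra over $A$ satisfies $-E\le iE-\mu(A)\le2E$. By (14), these intersections determine each $c_0\delta^s\omega_\alpha$ to within $4E$. Hence they determine $\omega$.

Lemma 6 now gives $2^m\le(N'/\chi)^{CN'}$, so $N'\ge c\delta^{-n}/\ln(1/\chi)$. Therefore
$$N\ge c\,\delta^{-d}\chi^{-k}/\ln^2(1/\chi),$$
which gives both bounds. ∎

### C. Main Result

Put $\eta(d)=\min_{r\ge3}(d/r+\kappa_r)$, with $r$ an integer. For large $d$, the choice $r=\lfloor\ln d/\ln\ln d\rfloor$ gives $(6r)^r\le d\exp(-r)$. Hence
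$$\eta(d)\le(1+o(1))\,\frac{d\ln\ln d}{\ln d}=o(d).$$

**Theorem 3.** Let $s\ge3$, $1\le d\le n$ and $k=n-d$. With suprema taken over $F\in\mathcal F_{s,d}$,
$$\frac{c\,\Delta^{-(k/2+d/s)}}{\ln^2(1/\Delta)}\le\sup N(F,\Delta)\le C\Delta^{-(k/2+d/s+\kappa_s)},\tag{15}$$
$$\frac{c\,\chi^{-(k+d/(s-1))}}{\ln^2(1/\chi)}\le\sup N^*(F,\chi)\le C\chi^{-(k+d/(s-1)+2\eta(d))}.\tag{16}$$
Here $\kappa_s\le(6s)^s$ is independent of the dimension. If $F\in\mathcal F_{s,d}$ is $C^\infty$, then
$$N(F,\Delta)=O(\Delta^{-k/2-\eta(d)}),\qquad N^*(F,\chi)=O(\chi^{-k-2\eta(d)}).$$

*Proof.* Lemmas 3 and 7 give (15) and the lower bound in (16). For the last statement, cut $F$ off outside a neighborhood of $\mathcal D$. Then apply Lemma 3 with the order $r$ attaining $\eta(d)$, followed by Proposition 1.

For the upper bound in (16), put $\delta=\chi^{1/(s-1)}$. Let $\tilde F$ be the convolution of $F$ at scale $\delta$ with a smooth, compactly supported kernel of integral one whose moments of orders $1,\dots,s-1$ vanish. Then
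$$\|\nabla\tilde F-\nabla F\|\le C\chi,\qquad\|\nabla^2\tilde F-\nabla^2F\|\le C\delta,\qquad\|\nabla^i\tilde F\|\le C\delta^{2-i}\quad(2\le i\le r).$$
For $z_0\in\mathcal D$, the function $\xi\mapsto\delta^{-2}\tilde F(z_0+\delta\xi)$ thus belongs to $\mathcal F_{r,d}$ on the domain $[-1,1]^n$, with class constants independent of $z_0$ and $\delta$.

Apply Lemma 3 with error $(\chi/\delta)^2$, and use Lemma 1 on $O(\delta^{-n})$ cubes. This gives a form within $2\chi^2$ of $\tilde F$, of size at most
$$C\delta^{-n}(\delta/\chi)^{k+2\eta(d)}\le C\delta^{-d}\chi^{-k-2\eta(d)}.$$
Its error with respect to $F$ satisfies $|e(v)-e(w)|\le4\chi^2+C\chi\|v-w\|$. By Proposition 1, its confidence radius is $O(\chi)$. ∎

## V. Case Study

### A. Quadratic Objectives and Constraints

Let $F$ be a quadratic of signature $(d,k)$. Up to a linear change of variables and an affine term, $F=\|x\|^2-\|y\|^2$.

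Split $\|x\|^2$ into $b=\lceil\sqrt{d/2}\rceil$ groups of squares. By (T) and Lemma 2, it is approximated by a form of size $O(\Delta^{-b-\lceil d/b\rceil/2})$. The term $-\|y\|^2$ is within $\Delta$ of a minimum of $O(\Delta^{-k/2})$ tangent planes, and adding it multiplies the size by that number. With Theorem 2, this gives
$$c\,\Delta^{-(k/2+\sqrt d/2-1)}\le N(F,\Delta)\le C\Delta^{-(k/2+\sqrt{2d}+3/2)}.$$
The same bounds hold for $N^*(F,\chi)$ with $\chi^2$ in place of $\Delta$.

The results also apply to constraints. If $f$ is within $\Delta$ of $G$ on $\mathcal D$, then, inside $\mathcal D$, the set $\{f\le0\}$ lies between $\{G\le-\Delta\}$ and $\{G\le\Delta\}$. It is a union of polytopes with $O(|f|)$ facets in total. For the unit ball, $O(\Delta^{-\sqrt{2n}-3/2})$ facets thus suffice, whereas a single polytope needs order $\Delta^{-(n-1)/2}$.

### B. Application to NMPC

Consider a system $\xi_{t+1}=\varphi_t(\xi_t,u_t)$ with $r$ states, $m$ inputs and a fixed initial state. For a horizon $H$, put $n=mH$ and
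$$F(z)=\sum_{t=0}^{H-1}L_t(\xi_t,u_t),\qquad z=(u_0,\dots,u_{H-1}).$$
A terminal cost can be absorbed in the last stage.

**Proposition 2.** Let all $\varphi_t$ and $L_t$ be $C^2$, and let $\nabla^2F$ have at most $k$ non-positive eigenvalues at each point of $\mathcal D$. Then
$$N(F,\Delta)\le C\Delta^{-\left(k/2+2\sqrt{(r+1)n}+2r+2+m/2\right)}.$$

*Proof.* By compactness and Lemma 1, it suffices to treat a small fixed cube around an arbitrary point of $\mathcal D$. Translate this point and its state trajectory to zero.

Split the horizon into $b$ consecutive, possibly empty, intervals with input vectors $v_i$ of dimension at most $n/b+m$. At their endpoints, write
$$\xi^i=\Phi_i(\xi^{i-1},v_i),\qquad F=\sum_{i=1}^bE_i(\xi^{i-1},v_i).$$
Define costates by $\lambda_b=0$ and $\lambda_{i-1}=\nabla_\xi(E_i+\lambda_i^T\Phi_i)(0)$. Replacing $E_i$ by $E_i+\lambda_i^T\Phi_i-\lambda_{i-1}^T\xi$ leaves $F$ unchanged. We may therefore assume $\nabla_\xi E_i(0)=0$.

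Let $\bar E_i$ be the second-order Taylor polynomial of $E_i$, and let $\bar\xi^i$ be the states of the linearized system. Then $q=\sum_i\bar E_i(\bar\xi^{i-1},v_i)$ is the second-order Taylor polynomial of $F$. Write $\Xi^i=\Psi_i(\Xi^{i-1},v_i)$ for the dynamics of $\Xi=(\xi,\bar\xi)\in\mathbb R^{2r}$. With $R_i(\Xi,v)=E_i(\xi,v)-\bar E_i(\bar\xi,v)$,
$$F=q+\sum_iR_i(\Xi^{i-1},v_i),\qquad\nabla_\Xi R_i(0)=0,\qquad\nabla^2_{vv}R_i(0)=0.$$

For a guess $\zeta=(\zeta^1,\dots,\zeta^{b-1})$ of these states, put $\zeta^0=0$ and
$$G_\zeta=q+\sum_{i=1}^bR_i(\zeta^{i-1},v_i)+\theta\sum_{i<b}\|\Psi_i(\zeta^{i-1},v_i)-\zeta^i\|_\infty.$$
Fix the constants in the following order.

1. Let $y$ be the projection of $z$ onto $k$ eigenvectors of $\nabla^2F(0)$ with the lowest eigenvalues. Choose $K,\gamma>0$ so that $q+K\|y\|^2-\gamma\|z\|^2$ is convex.
2. Choose $\theta>0$ so that, near zero, all components of all $\theta\Psi_i$ have Hessian norm at most $\gamma$.
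3. Restrict the guesses to a small ball, and the inputs to a small cube whose trajectories stay in that ball.

If these neighborhoods are small enough, then $\|\nabla^2_{vv}R_i\|\le\gamma$ and $G_\zeta\ge F$. For the latter, Lipschitz continuity bounds $\|\Xi^i-\zeta^i\|$ by a fixed multiple of the sum of the residuals in $G_\zeta$, while $\nabla_\Xi R_i$ is as small as we wish. Moreover, $G_\zeta\le F+C\Delta$ when $\zeta$ is within $\Delta$ of the true trajectory. A minimum over $O(\Delta^{-2rb})$ guesses therefore approximates $F$.

Up to an affine term, $G_\zeta+K\|y\|^2$ is a sum of $2b$ convex functions. Half of them come from grouping the squares in $q+K\|y\|^2-\gamma\|z\|^2$. The others consist of $\gamma\|v_i\|^2+R_i$ and the $i$th residual term, and each is a maximum of at most $4r$ convex $C^2$ functions. All of them depend on at most $n/b+m$ linear forms.

Apply (T) and Lemma 2, and treat $-K\|y\|^2$ as in Section V-A. The resulting exponent is
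$$k/2+2(r+1)b+n/(2b)+m/2.$$
Take $b=\lceil\frac12\sqrt{n/(r+1)}\rceil$. ∎

For fixed state and input dimensions and a strongly convex cost, Proposition 2 and Theorem 2 show that the optimal exponents of both $1/\Delta$ and $1/\chi$ are $\Theta(\sqrt H)$. The diameter criterion of [1] requires the exponent $mH$ for $1/\chi$.

### C. Discussion

- The results are asymptotic in the tolerance for fixed $n$, and the prefactors grow quickly with $n$. Since $\kappa_3=115$, the general bound (15) improves on $n/2$ only for $d>690$. For quadratics, Example 1 gives a gain already at $n=6$.
- An additive constant in (15) is necessary for large $s$. Theorem 2 with $d=\lfloor s/4\rfloor^2$ shows that any dimension-free replacement for $\kappa_s$ is at least $s/16-2$.
- For strongly convex $F$, our forms still have at least order $\Delta^{-n/2}$ convex affine regions. The saving arises because one term is active on many separate regions. A criterion that requires the whole active set of a term to have small diameter excludes this.

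## VI. Conclusions

We have determined the optimal size exponent of min-max approximations of $C^s$ objectives up to a dimension-free constant, and the optimal exponent for a prescribed confidence radius to leading order. A direction of negative curvature carries the full classical cost, while the cost of a direction of positive curvature decreases with smoothness. For strongly convex quadratics and NMPC costs, the exponent grows only as the square root of the dimension.

Three questions remain open. For strongly convex $C^\infty$ objectives, our bounds leave the worst-case exponent between the orders $\sqrt n$ and $n\ln\ln n/\ln n$. For quadratics, they leave the coefficient of $\sqrt d$ between $1/2$ and $\sqrt2$. Finally, it is not known whether $\eta(d)$ in (16) can be replaced by a constant depending only on $s$.

## References

[1] L. Gharavi, C. Liu, B. De Schutter and S. Baldi, "Sensitivity analysis for piecewise-affine approximations of nonlinear programs with polytopic constraints," arXiv:2405.20387, 2024.

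[2] B. De Schutter and T. van den Boom, "MPC for continuous piecewise-affine systems," *Systems & Control Letters*, vol. 52, 2004.

[3] H. X. Phu, "Minimizing convex functions with bounded perturbations," *SIAM J. Optim.*, vol. 20, 2010.

[4] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[5] Y. Park and Y. Kim, "Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions," arXiv:2611.24325, 2026.

[6] A. Duguet, S. U. Ngueveu and F. Lamothe, "On the minimum number of linear pieces required to approximate nonlinear functions under an accuracy constraint," arXiv:2609.28794, 2026.

[7] S. A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Math. Program.*, vol. 57, 1992.

[8] F. M. Pirani, "DC decompositions and cutting-plane approximation: geometry and complexity," arXiv:2609.28319, 2026.

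[9] A. M. Bagirov, C. Clausen and M. Kohler, "Estimation of a regression function by maxima of minima of linear functions," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[10] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, vol. 26, 2001.

[11] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, 2017.

[12] L. G. Valiant, "Exponential lower bounds for restricted monotone circuits," *Proc. STOC*, 1983.

[13] R. Paturi, P. Pudlák and F. Zane, "Satisfiability coding lemma," *Proc. FOCS*, 1997.

[14] M. Lubin, J. P. Vielma and I. Zadik, "Mixed-integer convex representability," *Math. Oper. Res.*, vol. 47, 2022.

[15] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.

[16] J. E. Goodman and R. Pollack, "Upper bounds for configurations and polytopes in $\mathbb R^d$," *Discrete Comput. Geom.*, vol. 1, 1986.
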